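\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\head}[1]{\vskip0.1in\noindent\textbf{#1}}
\newcommand{\fin}{\hfill$\square$\vskip0.05in}

\begin{document}

\title{The detection boundary for testing equality of several covariance operators from discretely observed curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for equality of covariance operators detect root$-n$ alternatives when the curves are completely observed. We determine, up to constants, what can be detected from $m$ independent uniform observation times per curve. There are $k\ge2$ populations with $n\ge6$ curves each, and the processes are H\"older of a known order $s$ in fourth mean. Put $N=n\sqrt k$. With measurement errors of bounded fourth moment and $m\ge2$, the smallest detectable mean squared Hilbert--Schmidt dispersion of the operators is of order $N^{-1}+(Nm)^{-4s/(4s+1)}$, with no logarithmic factor. Without errors, we find the boundary for $m\ge4$ and $s\ne3/4$. Four points per curve then give the rate of complete observation if $s>3/4$, and no bounded number does if $s<3/4$. For fixed $k$ and errors with a common law, we also find the boundaries for common principal component alternatives and for alternatives in which only one population is smooth. A permutation version of the main test is exact under equality in law and keeps the rate once $kn$ exceeds a constant.
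\end{abstract}

\section{Introduction}

Functional samples from different populations are often pooled on the premise that they share a covariance operator. Tests of this premise, or of parts of it, were given by Benko \textsl{et al.} (2009), Panaretos \textsl{et al.} (2010), Fremdt \textsl{et al.} (2013), Pigoli \textsl{et al.} (2014) and Paparoditis and Sapatinas (2016). Boente \textsl{et al.} (2014) treated $k$ populations and asked at which rate departures from equality can be detected. They showed that a Hilbert--Schmidt statistic has power against root$-n$ alternatives, among them those of the functional common principal component model. Their theory concerns complete trajectories.

In practice each curve is recorded at $m$ times, and $m$ may be small. The effect on estimation has been studied in depth; see Yao \textsl{et al.} (2005), Hall \textsl{et al.} (2006) and Zhang and Wang (2016). For noisy observations of paths with smoothness $s$, Cai and Yuan (2010) estimate the covariance with squared error $n^{-1}+(nm)^{-2s/(2s+1)}$, up to a logarithm. The parametric rate is thus reached near $m=n^{1/(2s)}$. For testing, Zhou \textsl{et al.} (2025) use a growing number of estimated principal components and give sampling frequencies at which their test behaves as with complete curves. See also Cai \textsl{et al.} (2026) for inference on covariance structure across sampling regimes. We know of no result that gives the best detection rate for the equality problem, or the number of points that every test needs in order to detect root$-n$ alternatives.

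In this paper we answer both questions for independent uniform observation times and processes that are H\"older of order $s$ in fourth mean. Let $N=n\sqrt k$. With measurement errors, the boundary for the mean squared Hilbert--Schmidt dispersion of the operators is
$$
N^{-1}+(Nm)^{-4s/(4s+1)} ,
$$
with constants free of $k\ge2$, $n\ge6$ and $m\ge2$. A covariance is a function of two variables, yet the exponent is that of signal detection in one variable (Ingster and Suslina, 2003), and no logarithm is lost. The parametric rate holds exactly when $m\gtrsim N^{1/(4s)}$, the square root of the frequency quoted above for estimation.

Without errors, and for $m\ge4$, the boundary changes form at $s=1/2$ and at $s=3/4$. Above $3/4$, four random points per curve give the rate of complete observation. For the class $s=1/2$, which contains Brownian motion up to scaling, the number of points needed is of order $N^{1/4}/\sqrt{\log N}$.

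Two further results hold for fixed $k$ and errors with a common law. Against common principal component alternatives, the critical frequency falls to $n^{1/(8s)}$, and it stays there if only one population is assumed smooth under the alternative. Against general alternatives with only one smooth population, uniformly consistent testing is still possible, at a slower rate that we determine.

To see where the difficulty lies, divide the covariance into blocks indexed by two frequency bands. Positivity confines most of its norm to a hyperbolic cross of blocks. The edge of the cross has logarithmically many blocks, and each contributes equally to the natural bounds on bias and variance. We remove the resulting logarithm by a second use of positivity. A block on the edge can be large only along directions of large variance in its lower frequency band. There are few such directions, and a pilot sample finds them without any eigengap condition.

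Several ingredients are borrowed. Using products of distinct observations to remove the error variance is standard (Yao \textsl{et al.}, 2005), and the tensor product structure was exploited by Cai and Yuan (2010). We estimate squared norms by inner products of independent estimators, as in Li and Chen (2012) and Kim and Ramdas (2024). Differences at close random design points are familiar from variance estimation (Shen \textsl{et al.}, 2020). Positivity with trace information was used for low rank inference by Carpentier \textsl{et al.} (2019). The lower bounds build on Ingster's random sign priors, and the analysis of the permutation test follows the moment method of Kim \textsl{et al.} (2022).

Section 2 describes the model and Section 3 constructs the statistic. The detection boundaries are stated in Section 4, and Section 5 gives a permutation calibration. Section 6 concludes. All proofs are in the Appendix.

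\section{Preliminaries and notation}

We work in $L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and put $(f\otimes g)u=\langle g,u\rangle f$. The space of Hilbert--Schmidt operators is $\F$, with norm $\|\cdot\|_\F$. For a real random variable, $|\xi|_p=(\E|\xi|^p)^{1/p}$.

Let $X_1,\dots,X_k$, $k\ge2$, be jointly measurable processes with unknown means $\mu_i$ and covariance operators $\Gamma_i$. From each population we draw $n\ge6$ curves $X_{i,v}\sim X_i$ and observe the pairs $(t_{i,v,a},Y_{i,v,a})$, where
$$
Y_{i,v,a}=X_{i,v}(t_{i,v,a})+\varepsilon_{i,v,a},\qquad 1\le i\le k,\quad 1\le v\le n,\quad 1\le a\le m .
$$
The times are uniform on $[0,1]$, and all curves, times and errors are independent. We consider two models.
\begin{itemize}
\item[(N)] \textsl{Noisy observations.} The errors have one unknown centred law, with variance $\sigma^2$ and $|\varepsilon|_4\le1$, and $m\ge2$.
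\item[(E)] \textsl{Exact observations.} The errors vanish, and $m\ge4$.
\end{itemize}

Fix $s>0$ and let $q=\lceil s\rceil-1$. We write $X\in\X_s$ if $t\mapsto X(t)$ is $q$ times differentiable as a map into $L^4(\Prob)$ and
$$
|X^{(p)}(t)|_4\le1\quad(0\le p\le q),\qquad |X^{(q)}(t)-X^{(q)}(u)|_4\le|t-u|^{s-q}.
$$
The bound $1$ is only a normalization. We write $X\in\X_0$ if merely $\sup_t|X(t)|_4\le1$. Unless stated otherwise, all $X_i$ belong to $\X_s$.

The null hypothesis is $H_0:\Gamma_1=\dots=\Gamma_k$. It leaves the means and the higher moments free to differ. With $\bar\Gamma=k^{-1}\sum_i\Gamma_i$ and $\Delta_i=\Gamma_i-\bar\Gamma$, departures from $H_0$ are measured by
$$
D^2=\frac1k\sum_{i=1}^k\|\Delta_i\|_\F^2=\frac1{k^2}\sum_{i<i'}\|\Gamma_i-\Gamma_{i'}\|_\F^2 .
$$
Fix $\alpha\in(0,1/2)$. The \textsl{detection boundary} for a class of alternatives is the infimum of those $\rho^2$ for which some test has level at most $\alpha$ throughout $H_0$ and power at least $1-\alpha$ at every member of the class with $D^2\ge\rho^2$.

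Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s$ and $\alpha$, except that they may depend on $k$ when $k$ is said to be fixed. With $N=n\sqrt k$, define
\begin{equation}\label{rate}
r=\frac1N+
\begin{cases}
(Nm)^{-4s/(4s+1)}&\text{in (N)},\\
(Nm^{2s+1})^{-4s/(4s+1)}&\text{in (E), } s<1/2,\\
(Nm^2\log N)^{-2/3}&\text{in (E), } s=1/2,\\
(Nm^2)^{-4s/3}&\text{in (E), } 1/2<s<3/4,\\
0&\text{in (E), } s>3/4 .
\end{cases}
\end{equation}
Since $\X_s\subset\X_1$ for $s>1$, in model (E) we replace $s$ by $\min(s,1)$ when constructing and analysing tests. Thus $q=0$ there.

Let $P_\ell$ be the orthogonal projection on the functions that are polynomials of degree at most $q$ on each dyadic interval of length $2^{-\ell}$. Put $P_\ell^\perp=I-P_\ell$, $W_0=P_0$ and $W_\ell=P_\ell-P_{\ell-1}$. The ranks of $P_\ell$ and $W_\ell$ are of order $2^\ell$. The kernel $P_\ell(t,u)$ is bounded by $C2^\ell$ and vanishes unless $t$ and $u$ lie in the same interval. Put $h_\ell=2^{-2s\ell}$. For $X\in\X_s$, Taylor's formula and Minkowski's inequality give
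\begin{equation}\label{approx}
\sup_t|(P_\ell^\perp X)(t)|_4^2\lesssim h_\ell,\qquad \E\|W_\ell X\|^4\lesssim h_\ell^2,\qquad \tr(W_\ell\Gamma W_\ell)\lesssim h_\ell .
\end{equation}

\section{The test statistic}

We first estimate $W_\ell X$ without bias from $m_0=\lfloor m/2\rfloor$ observations $(t_a,Y_a)$ of one curve. In model (N), and in model (E) when $\ell=0$, put
$$
\wh x_\ell=\frac1{m_0}\sum_aY_a\,W_\ell(\cdot,t_a).
$$
In model (E) with $\ell\ge1$, we use differences at neighbouring times:
$$
\wh x_\ell=\frac1{m_0(m_0-1)}\sum_{a\ne a'}(Y_a-Y_{a'})\,\kappa_\ell(t_a,t_{a'})\,W_\ell(\cdot,t_a),
\qquad \kappa_\ell(t,u)=\frac1{|H_\ell|}\sum_{p\in H_\ell}P_p(t,u).
$$
Here $H_\ell=\{\ell-1\}$ if $2^{\ell-1}\le m$ or $s>1/2$. Otherwise, with $p_m=\lfloor\log_2m\rfloor$, we take $H_\ell=\{p_m\}$ if $s<1/2$ and $H_\ell=\{p_m,\dots,\ell-1\}$ if $s=1/2$. The accuracy of these estimators is described by
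$$
\nu_\ell=\begin{cases}
m^{-1}&\text{in (N)},\\
m^{-2s-1}&\text{in (E), } s<1/2,\\
m^{-2}(1+\ell)^{-1}&\text{in (E), } s=1/2,\\
m^{-2}\,2^{(1-2s)\ell}&\text{in (E), } s>1/2,
\end{cases}
\qquad \bar\nu_\ell=2^{-\ell}+\nu_\ell,\qquad \varphi(\ell)=2^{\ell/2}\nu_\ell .
$$

\head{Lemma 3.1.} \textsl{Let $X\in\X_s$. Then $\E(\wh x_\ell\mid X)=W_\ell X$. There is a function $\zeta_\ell\ge0$, depending on $X$, such that $\sup_t|\zeta_\ell(t)|_2\lesssim\bar\nu_\ell$ and
$\var(\langle\wh x_\ell,f\rangle\mid X)\le\int f^2\zeta_\ell$ for all $f$ in the range of $W_\ell$.}

\vskip0.1in
Now take a pair of curves from one population. Compute $\wh x_\ell'$ and $\wh x_\ell''$ from disjoint sets of $m_0$ observations of the first curve, and $\wh x_\ell^*$ from the second curve. Put
$$
Z_{j\ell}=(\wh x_j'-\wh x_j^*)\otimes\wh x_\ell'' .
$$

\head{Lemma 3.2.} \textsl{Let $X\in\X_s$. Then $\E Z_{j\ell}=W_j\Gamma W_\ell$. If $\Pi\le W_j$ is a nonrandom projection of rank $d$, the covariance operator of the random element $\Pi Z_{j\ell}$ of $\F$ has Hilbert--Schmidt norm at most
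$$
C\,(h_j+\sqrt d\,\bar\nu_j)(h_\ell+2^{\ell/2}\bar\nu_\ell).
$$
Moreover, $\E\|Z_{jj}f\|^2\lesssim(h_j+2^j\bar\nu_j)(h_j+\bar\nu_j)\|f\|^2$ for every nonrandom $f$.}

\vskip0.1in
From each sample form three disjoint parts, each of $n_0=\lfloor n/6\rfloor$ pairs of curves. The first parts make up the pilot sample. Let $\wh G_j$ be the average of $Z_{jj}$ over its $kn_0$ pairs. Let $\wh\Gamma'_{i,j\ell}$ and $\wh\Gamma''_{i,j\ell}$ be the averages of $Z_{j\ell}$ over the second and third parts of sample $i$. A dot in place of $i$ denotes the average over populations.

Let $L$ be the largest integer $\ell\ge0$ with $h_\ell\ge(1+\varphi(\ell))/N$. Put $\gamma=\min(2s,1/2)$ and, for $0\le j\le L/2$,
$$
g_j=\min(j,L-2j),\qquad b_j=\Big\lfloor\frac{\gamma g_j}{16s+4}\Big\rfloor,\qquad \eta_j=h_{j+2b_j}.
$$
Let $\wh\Pi_j\le W_j$ project on the span of the left singular vectors of $\wh G_j$ whose singular values exceed $\eta_j$. For $j\le\ell$ define
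$$
\Pi_{j\ell}=\begin{cases}
W_j& \text{if } j\le L/2 \text{ and } j+\ell\le L-b_j,\\
\wh\Pi_j&\text{if } j\le L/2 \text{ and } L-b_j<j+\ell\le L+b_j,\\
0&\text{otherwise.}
\end{cases}
$$
In model (E) with $s\ge3/4$, take instead $\Pi_{j\ell}=W_j$ if $\ell\le L$, and $\Pi_{j\ell}=0$ otherwise. The test statistic is
\begin{equation}\label{T}
T=\sum_{j\le\ell}T_{j\ell},\qquad
T_{j\ell}=\frac1k\sum_{i=1}^k\Big\langle\Pi_{j\ell}(\wh\Gamma'_{i,j\ell}-\wh\Gamma'_{\cdot,j\ell}),\ \Pi_{j\ell}(\wh\Gamma''_{i,j\ell}-\wh\Gamma''_{\cdot,j\ell})\Big\rangle_\F .
\end{equation}
It requires only averages and singular value decompositions. The next result describes it under the null and under the alternative at once.

\head{Theorem 3.1.} \textsl{Let $X_1,\dots,X_k\in\X_s$, and assume model (N), or model (E) with $s\ne3/4$. For every $\epsilon>0$ there is $C=C(s,\epsilon)$ such that, with probability at least $1-\epsilon$,
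$$
C^{-1}D^2-Cr\le T\le C(D^2+r).
$$}

\section{Behaviour under local alternatives}

By Theorem 3.1, rejecting when $T$ exceeds a suitable multiple of $r$ detects all alternatives with $D^2$ above a larger multiple of $r$. Our main result is that no test improves on this order.

\head{Theorem 4.1.} \textsl{Let $k\ge2$ and $n\ge6$. Assume model (N) with $s>0$, or model (E) with $s>0$, $s\ne3/4$. The detection boundary for alternatives with $X_1,\dots,X_k\in\X_s$ lies between $cr$ and $Cr$, where $r$ is given by (\ref{rate}) and $c,C>0$ depend only on $s$ and $\alpha$. The upper bound is attained by a test based on $T$. For fixed $k$, the boundary has the same order when all processes, under both hypotheses, are required to be Gaussian.}

\head{Corollary 4.1.} \textsl{Under the assumptions of Theorem 4.1, the boundary has the parametric order $1/N$ if and only if $m\gtrsim m^*$, where}
$$
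m^*=\begin{cases}
N^{1/(4s)}&\text{in (N)},\\
N^{1/\{4s(2s+1)\}}&\text{in (E), } s<1/2,\\
N^{1/4}(\log N)^{-1/2}&\text{in (E), } s=1/2,\\
N^{(3-4s)/(8s)}&\text{in (E), } 1/2<s<3/4,\\
1&\text{in (E), } s>3/4.
\end{cases}
$$

\head{Remark 4.1.}
\begin{itemize}
\item[a)] The lower bound $1/N$ is proved for completely observed curves. So from $m\asymp m^*$ on, seeing the whole trajectories improves only the constant.
\item[b)] Theorem 4.1 allows $k\to\infty$ with $n$ and $m$ bounded. By discarding observations, it extends to sample sizes within a constant factor of $n$ and to numbers of points within a constant factor of $m$, subject to the same minimum values.
\item[c)] In model (E) with $s=3/4$, the proofs place the boundary between $c/N$ and $C(\log N)^2/N$. We do not determine its exact order.
\item[d)] It matters that the times vary between curves. On a common grid of $m$ points, take a function $\psi$ with bounded H\"older norm that vanishes on the grid and has $\int\psi=0$ and $\|\psi\|\asymp m^{-s}$. With $\xi\sim N(0,1)$, the processes $c\xi$ and $c\xi(1+\psi)$ give identical data. The boundary is then at least of order $m^{-2s}$, with or without errors. For $s=1/2$, the parametric rate on a common grid requires $m\gtrsim N$.
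\end{itemize}

We turn to the functional common principal component model, in which the operators share their eigenfunctions and differ in their eigenvalues. Equivalently, $\Gamma_1,\dots,\Gamma_k$ commute. The eigenfunctions are unknown and eigenvalues may be tied. In the next two theorems the null hypothesis is as before, with all $X_i\in\X_s$.

\head{Theorem 4.2.} \textsl{Assume model (N), with $s>0$, $n\ge6$ and $k$ fixed. The detection boundary for alternatives with commuting $\Gamma_1,\dots,\Gamma_k$ and all $X_i\in\X_s$ is of order
$$
\frac1n+(nm^2)^{-4s/(4s+1)} .
$$
It has the same order for the larger class of commuting alternatives with $X_1\in\X_s$ and $X_2,\dots,X_k\in\X_0$.}

\vskip0.1in
Thus differences in the eigenvalues are detected at the root$-n$ rate exactly when $m\gtrsim n^{1/(8s)}$. When the eigenfunctions may also differ, dropping the smoothness of $X_2,\dots,X_k$ has a cost, but uniform consistency survives.

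\head{Theorem 4.3.} \textsl{Assume model (N), with $s>0$, $n\ge6$ and $k$ fixed. The detection boundary for all alternatives with $X_1\in\X_s$ and $X_2,\dots,X_k\in\X_0$ is of order
$$
\frac1n+\frac1{\sqrt{nm}}+(nm^2)^{-2s/(4s+1)} .
$$}

\head{Remark 4.2.}
\begin{itemize}
\item[a)] A rough part of a covariance operator can be detected because, by positivity, it must carry trace, and differences of traces can be estimated. This step uses that the error variance is the same in all populations.
\item[b)] Boente \textsl{et al.} (2014) also consider adding an independent process to the curves, so that $\Gamma_i-\Gamma_1\ge0$. In that case $\|\Gamma_i-\Gamma_1\|_\F\le\tr\Gamma_i-\tr\Gamma_1$, and detection reduces to a comparison of traces.
\end{itemize}

\section{Permutation calibration}

The critical value used for Theorem 4.1 is valid throughout $H_0$, but it comes from moment bounds. When the null hypothesis is that the populations have the same law, it can be replaced by the following procedure.
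\begin{itemize}
\item[] \textbf{Step 1.} Compute the projections $\Pi_{j\ell}$ and the statistic $T$.
\item[] \textbf{Step 2.} For each $v\le n_0$, take the $v$th pair of curves in the third part of every sample. Permute these $k$ pairs uniformly among the populations, independently over $v$. Let $T^\pi$ be the resulting value of (\ref{T}).
\item[] \textbf{Step 3.} Reject if $T$ exceeds the $(1-\alpha)-$quantile of $T^\pi$ given the data.
\end{itemize}

\head{Theorem 5.1.} \textsl{If $X_1,\dots,X_k$ have the same law, this test has level at most $\alpha$. Under the assumptions of Theorem 3.1, there is $C=C(s,\alpha)$ such that its power is at least $1-\alpha$ whenever $kn\ge C$ and $D^2\ge Cr$.}

\section{Conclusions}

For independent uniform observation times and H\"older processes, we have found the order of the smallest detectable difference between several covariance operators. It gives the sampling frequency at which the root$-n$ theory for complete curves becomes attainable. With errors and fixed $k$, that frequency is $n^{1/(4s)}$ in general and $n^{1/(8s)}$ under common principal components. Without errors, four points per curve suffice when $s>3/4$.

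The results are up to constants, and the tests use the value of $s$. We have not treated adaptation to $s$, unknown design densities or vanishing error variances. In model (E), the cases $m=2,3$ and the logarithmic factor at $s=3/4$ are not settled here.

\appendix
\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\head{Proof of Lemma 3.1.} For the first estimator, $\langle\wh x_\ell,f\rangle$ is the average of the variables $Y_af(t_a)$. The claims hold with $\zeta_\ell=(X^2+\sigma^2)/m_0$.

For the second estimator, given $X$, $\langle\wh x_\ell,f\rangle$ is a $U$--statistic with kernel
$$F(t,u)=f(t)\{X(t)-X(u)\}\kappa_\ell(t,u).$$
Suppose first that $\kappa_\ell=P_p$ with $p<\ell$. Here $P_p$ averages over dyadic intervals and $P_pf=0$, so
$$
\int F(\cdot,u)\,du=f\,P_p^\perp X,\qquad \int F(t,\cdot)\,dt=P_p(f\,P_p^\perp X).
$$
Hence $\iint F=\langle f,X\rangle$, and both marginals have norm at most $\|fP_p^\perp X\|$. Averaging over $p\in H_\ell$ gives unbiasedness. Hoeffding's variance formula gives the variance bound with
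$$
\zeta_\ell(t)=\frac C{m|H_\ell|}\sum_{p\in H_\ell}(P_p^\perp X)(t)^2+\frac C{m^2}\int\{X(t)-X(u)\}^2\kappa_\ell(t,u)^2\,du .
$$
By (\ref{approx}) and Minkowski's inequality,
$$
|\zeta_\ell(t)|_2\lesssim\frac1{m|H_\ell|}\sum_{p\in H_\ell}h_p+\frac1{m^2}\int|t-u|^{2s}\kappa_\ell(t,u)^2\,du .
$$

If $H_\ell=\{p\}$, the right side is at most $2^{-2sp}/m+2^{(1-2s)p}/m^2$. This is $\lesssim 1/m\lesssim2^{-\ell}$ when $2^{\ell-1}\le m$. It is $\lesssim\nu_\ell$ when $2^{\ell-1}>m$ and $s\ne1/2$.

Finally, let $s=1/2$ and $2^{\ell-1}>m$. Since $\int|t-u|P_p(t,u)P_{p'}(t,u)\,du\le2^{-|p-p'|}$, the bound is $\lesssim1/(m^2|H_\ell|)$. This is at most $2^{-\ell}$ if $2^\ell\le m^2$. Otherwise $|H_\ell|\ge\ell/2$, and it is $\lesssim\nu_\ell$. \fin

\head{Proof of Lemma 3.2.} Given the first curve $X$, the two factors of $Z_{j\ell}$ are independent, with means $W_j(X-\mu)$ and $W_\ell X$. This gives the expectation.

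Let $M_\zeta$ denote multiplication by $\zeta$, and put $S_\ell=W_\ell X\otimes W_\ell X+W_\ell M_{\zeta_\ell}W_\ell$. By Lemma 3.1, the conditional second moment operators of the two factors are bounded by $2S_j+2\E S_j$ and by $S_\ell$. So the covariance operator of $\Pi Z_{j\ell}$ is bounded by the expectation of the Kronecker product of $2\Pi(S_j+\E S_j)\Pi$ and $S_\ell$.

If $f_1,\dots,f_d$ is an orthonormal basis of the range of $\Pi$, then
$$
\E\|\Pi M_{\zeta_j}\Pi\|_\F^2\le\sum_{p=1}^d\int f_p^2\,\E\zeta_j^2\lesssim d\,\bar\nu_j^2 .
$$
With (\ref{approx}), this gives $(\E\|\Pi S_j\Pi\|_\F^2)^{1/2}\lesssim h_j+\sqrt d\,\bar\nu_j$. The Hilbert--Schmidt norm is monotone on nonnegative operators and multiplicative on Kronecker products. The Cauchy--Schwarz inequality now gives the first bound.

Similarly, $\E\|Z_{jj}f\|^2\le2\,\E\{\tr(S_j+\E S_j)\,\langle S_jf,f\rangle\}$. Minkowski's inequality gives $|\tr S_j|_2\lesssim h_j+2^j\bar\nu_j$ and $|\langle S_jf,f\rangle|_2\lesssim(h_j+\bar\nu_j)\|f\|^2$. The second bound follows. \fin

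\head{Proof of Theorem 3.1.} The integer $L$ exists because $N>2$ and $\varphi(0)\le1$. Since $\varphi(\ell+1)\le\sqrt2\,\varphi(\ell)$, maximality of $L$ gives the first relation in
\begin{equation}\label{balance}
h_L\asymp\frac{1+\varphi(L)}N\asymp r .
\end{equation}
The second follows by solving the first for $h_L$. In model (E) with $s=1/2$, we use here that $N^{2/3}\lesssim2^L\le N$, so that $1+L\asymp\log N$.

\textsl{Step 1: reduction to two bounds.} Condition on the pilot sample. Put
$$
D_{j\ell}^2=\frac1k\sum_i\|\Pi_{j\ell}\Delta_iW_\ell\|_\F^2,\qquad D_\Pi^2=\sum_{j\le\ell}D_{j\ell}^2,\qquad
\mathcal R=\sum_{j\le\ell}\frac1k\sum_i\|(W_j-\Pi_{j\ell})\Delta_iW_\ell\|_\F^2 .
$$
The $\Delta_i$ are self--adjoint, so $D_\Pi^2\le D^2\le2(D_\Pi^2+\mathcal R)$. Let $V_{j\ell}$ be the largest, over the populations, of the Hilbert--Schmidt norms of the conditional covariance operators of $\Pi_{j\ell}Z_{j\ell}$. Put $V=\sum_{j\le\ell}V_{j\ell}$.

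The variable $kT_{j\ell}$ is the inner product of two independent, identically distributed elements of $\F^k$. Their mean has squared norm $kD_{j\ell}^2$. Their covariance operator has operator norm at most $V_{j\ell}/n_0$ and squared Hilbert--Schmidt norm at most $kV_{j\ell}^2/n_0^2$, because centring over $i$ is an orthogonal projection. Hence $T_{j\ell}$ has conditional mean $D_{j\ell}^2$ and conditional variance at most
$$
\frac{V_{j\ell}^2}{kn_0^2}+\frac{2D_{j\ell}^2V_{j\ell}}{kn_0}.
$$
Adding standard deviations and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{dev}
\E|T-D_\Pi^2|\lesssim \E V/N+D\,(\E V/N)^{1/2}.
\end{equation}
We shall prove that
\begin{equation}\label{two}
\E V\lesssim Nr,\qquad \E\mathcal R\lesssim r+D_0^2,
\end{equation}
for a nonrandom $D_0^2\le D_\Pi^2$. By Markov's inequality, with probability at least $1-\epsilon$ we then have both $D^2\le C(D_\Pi^2+r)$ and $|T-D_\Pi^2|\le C(r+D\sqrt r)$. The theorem follows from $2D\sqrt r\le xD^2+r/x$, with $x$ small.

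We shall use a factorization. For a covariance operator $\Gamma$, let $G=W_j\Gamma W_j$. The polar decomposition gives $W_j\Gamma^{1/2}=G^{1/2}U$ with $U$ a contraction. By (\ref{approx}),
\begin{equation}\label{factor}
W_j\Gamma W_\ell=G^{1/2}B_\ell,\qquad \|B_\ell\|_\F^2\lesssim h_\ell,\qquad \|W_j\Gamma W_\ell\|_\F^2\lesssim h_{j+\ell},
\end{equation}
where $B_\ell=U\Gamma^{1/2}W_\ell$. Note also that replacing $\Delta_i$ by $\Gamma_i$ can only increase each average over $i$ in $\mathcal R$.

In model (E) with $s\ge3/4$, (\ref{factor}) gives $\mathcal R\lesssim h_L\asymp1/N$, and Lemma 3.2 gives
$$V\lesssim\Big\{\sum_{\ell\le L}\big(2^{-\gamma\ell}+\varphi(\ell)\big)\Big\}^2.$$
This is bounded if $s>3/4$, which proves (\ref{two}) with $D_0=0$. For $s=3/4$ it is $\lesssim(\log N)^2$, which gives the upper bound in Remark 4.1c).

In all remaining cases $\varphi(\ell)=A2^{\theta\ell}(1+\ell)^{-\iota}$, where $A\le1$, $\iota\in\{0,1\}$, and $\theta\in(0,1/2]$ depends only on $s$ and the model. Consequently, for $j\le\ell$,
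\begin{equation}\label{phi}
\varphi(j)\lesssim2^{-\theta(\ell-j)/2}\varphi(\ell),\qquad \{1+\varphi(j)\}\varphi(\ell)\lesssim\varphi(j+\ell).
\end{equation}
Each value of $g_j$ occurs at most twice. So for each $x>0$, the sums $\sum_j2^{-xg_j}$ and $\sum_j2^{-xb_j}$ are bounded uniformly in $L$. We also have $8sb_j\le\gamma g_j/2$ and $b_j\le\gamma g_j/4\le g_j/8$.

\textsl{Step 2: the pilot estimator.} We claim that
$$(h_j+2^j\bar\nu_j)(h_j+\bar\nu_j)\lesssim1+\varphi(2j).$$
The first factor is $\lesssim1+2^j\nu_j$ and the second is bounded. This suffices when $\nu_j\le2\nu_{2j}$. In the only other case, model (E) with $s>1/2$, the second factor is $\lesssim2^{(1-2s)j}=\nu_{2j}/\nu_j$, which proves the claim.

Let $\bar G_j=W_j\bar\Gamma W_j=\E\wh G_j$. By Lemma 3.2, (\ref{balance}) and (\ref{phi}), for $j\le L/2$ and nonrandom $f$,
\begin{equation}\label{pilot}
\E\|(\wh G_j-\bar G_j)f\|^2\lesssim h_L\|f\|^2,\qquad \E\|\wh G_j-\bar G_j\|_\F^2\lesssim2^jh_L .
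\end{equation}

Let $d_j$ be the rank of $\wh\Pi_j$. At most $2\,\tr\bar G_j/\eta_j$ singular values of $\bar G_j$ exceed $\eta_j/2$. By Mirsky's inequality, the squared differences between the ordered singular values of $\wh G_j$ and $\bar G_j$ sum to at most $\|\wh G_j-\bar G_j\|_\F^2$. Therefore
$$d_j\le2\,\tr\bar G_j/\eta_j+4\|\wh G_j-\bar G_j\|_\F^2/\eta_j^2,$$
and
\begin{equation}\label{rank}
\E d_j\lesssim2^{4sb_j}+2^{j-2s(L-2j)+8sb_j}\lesssim2^{j-\gamma g_j/2}.
\end{equation}

\textsl{Step 3: the bound on $\E V$.} For blocks in the first line of the definition of $\Pi_{j\ell}$, Lemma 3.2 and (\ref{phi}) give
$$
V_{j\ell}\lesssim\{2^{-\gamma j}+\varphi(j)\}\{2^{-\gamma\ell}+\varphi(\ell)\}\lesssim2^{-\gamma(j+\ell)}+\varphi(j+\ell).
$$
For those in the second line, we use also (\ref{rank}) and $g_j\le j$:
$$
\E V_{j\ell}\lesssim\{2^{-\gamma j}+2^{-\gamma g_j/4}\varphi(j)\}\{2^{-\gamma\ell}+\varphi(\ell)\}\lesssim2^{-\gamma(j+\ell)}+2^{-\gamma g_j/4}\varphi(j+\ell).
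$$
Sum first over $\ell$, using (\ref{phi}) and $\varphi(L+b_j)\le2^{b_j/2}\varphi(L)$. This yields
$$
\E V\lesssim1+\varphi(L)\sum_{j\le L/2}\big(2^{-\theta b_j/2}+2^{-\gamma g_j/8}\big)\lesssim1+\varphi(L)\asymp Nr .
$$

\textsl{Step 4: the bound on $\E\mathcal R$.} By (\ref{factor}), the blocks in the third line of the definition contribute at most a constant times
$$
\sum_{L/2<j\le\ell}h_{j+\ell}+\sum_{j\le L/2}h_{L+b_j}\lesssim h_L .
$$

For the blocks in the second line, fix $i$ and $j$ and put $G=W_j\Gamma_iW_j$. Split a nonrandom $f$ according to whether the eigenvalues of $G$ exceed $\eta_j$. This gives $G^{1/2}f=f_0+Gf_1$, with nonrandom $f_0,f_1$ such that $\|f_0\|^2\le\eta_j\|f\|^2$ and $\|f_1\|^2\le\|f\|^2/\eta_j$. Now write
$$
G=\wh G_j+(\bar G_j-\wh G_j)+W_j\Delta_iW_j .
$$
The operator norm of $(W_j-\wh\Pi_j)\wh G_j$ is at most $\eta_j$. So (\ref{pilot}) gives
$$
\E\|(W_j-\wh\Pi_j)G^{1/2}f\|^2\lesssim\Big(\eta_j+\frac{h_L+\|W_j\Delta_iW_j\|_\F^2}{\eta_j}\Big)\|f\|^2 .
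$$
Apply this to the columns of the nonrandom operator $B_\ell$ in (\ref{factor}), and sum over $\ell>L-j-b_j$. The $h_\ell$ in this range sum to at most $Ch_{L-j-b_j}$, and
$$
h_{L-j-b_j}\,\eta_j=h_{L+b_j},\qquad h_{L-j-b_j}/\eta_j=h_{L-2j-3b_j}\le2^{-sg_j}.
$$
Summing over $j$ and averaging over $i$, we get $\E\mathcal R\lesssim h_L+D_0^2$, where
$$
D_0^2=\sum_{j\le L/2}\frac1k\sum_i\|W_j\Delta_iW_j\|_\F^2 .
$$
Since $b_j\le L-2j$, we have $\Pi_{jj}=W_j$ for $j\le L/2$. Hence $D_0^2\le D_\Pi^2$, and (\ref{two}) is proved. \fin

For the lower bounds we use the following standard facts. If a mixture of null laws and a mixture of alternative laws are at total variation distance less than $1-2\alpha$, no test has the required level and power. By Pinsker's inequality, a small Kullback--Leibler divergence suffices, and that divergence is at most the $\chi^2$ divergence. A \textsl{sign} is a uniform variable on $\{-1,1\}$.

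\head{Lemma A.1.} \textsl{Let $w_1,\dots,w_p\ge0$ be independent with $\E w_v\le\bar w$. Let $z_v=\sqrt{w_v}\,\omega_v+\xi_v$, where the $\xi_v$ are independent standard normal variables and the three families $w,\omega,\xi$ are independent. Given the $w_v$, let $Q_0$ be the law of $(z_v)$ when the $\omega_v$ are independent signs, and $Q_1$ its law when they all equal one sign. Then $\E\chi^2(Q_1\|Q_0)\le\cosh(2p\bar w)-1$.}

\head{Proof.} Given $\omega_v$, the density of $z_v$ relative to its law under $Q_0$ is $1+\omega_vu_v$, where $u_v=\tanh(\sqrt{w_v}z_v)$. Under $Q_0$ the $u_v$ are independent and centred, with variances
\begin{equation}\label{tau}
\tau_v\le\min\{1,w_v(1+w_v)\}\le2w_v .
\end{equation}
Thus $dQ_1/dQ_0=\sum_{|S|\text{ even}}\prod_{v\in S}u_v$. The divergence is the sum of $\prod_{v\in S}\tau_v$ over nonempty even sets $S$. Taking expectations gives the bound. \fin

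\head{Proof of Theorem 4.1.} The upper bound follows from Theorem 3.1. For the lower bound we prove the orders $1/N$ and $\varphi(L)/N$ separately. The second is needed only in model (N), and in model (E) with $s<3/4$. Throughout, $\epsilon>0$ is a small constant, and $c_0=c_0(s)>0$ is small enough to put the processes below in $\X_s$. In model (N) the errors are $N(0,1/2)$.

In each construction the populations $i\le k/2$ keep the null law, and the others are perturbed independently. If every perturbation moves the covariance by at least $x$ in $\F$, then $D^2\ge2x^2/9$.

\textsl{The order $1/N$.} Let the curves be random constants, and reveal them completely. Under the null their law is $N(0,c_0^2)$. In a perturbed population it is $N(0,c_0^2(1+\delta\omega_i))$, where $\omega_i$ is a sign and $\delta^2=\epsilon/N$. Then $D^2\gtrsim\delta^2$. The $\chi^2$ divergence for one sample is
$$
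\tfrac12\{(1-\delta^2)^{-n/2}+(1+\delta^2)^{-n/2}\}-1\lesssim n^2\delta^4 .
$$
The total Kullback--Leibler divergence is therefore $\lesssim kn^2\delta^4=\epsilon^2$.

\textsl{The order $\varphi(L)/N$.} Fix a nonzero smooth function $e$ with compact support in $(0,1)$, $\int e=0$ and $|e|\le1$. Divide $[0,1]$ into $M$ equal cells $I_0,\dots,I_{M-1}$ and put
\begin{equation}\label{psi}
e_p(t)=e(Mt-p),\qquad \psi_x=\delta\sum_{p=0}^{M-1}x_pe_p\qquad(x\in\mathbb R^M).
\end{equation}
Take $M=2^L$ and $\delta^2=\epsilon\varphi(L)/N$. The definition of $L$ gives $\delta\le M^{-s}$.

In model (N) let $B=0$. In model (E) let $B$ be the centred stationary Gaussian process on the circle whose Fourier coefficients at frequency $u$ have variance $(1+|u|)^{-2s-1}$. Since $0<s<1$, it satisfies $|B(t)-B(t')|_4\lesssim|t-t'|^s$. Its Cameron--Martin space is the periodic Sobolev space $H^{s+1/2}$.

For $\omega\in\{-1,1\}^M$ and an independent $\xi\sim N(0,1)$, define
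$$
X_\omega=c_0\{B+\xi(1+\psi_\omega)\}\in\X_s .
$$
Under the null, each curve is drawn with its own independent vector of signs $\omega$. This defines a law in $\X_s$, with covariance $\Gamma_0$. In a perturbed population, one vector of signs is drawn and used for all curves. Applying $\Gamma_\omega-\Gamma_0$ to the constant function $1$ gives $c_0^2\psi_\omega$. Hence $D^2\gtrsim\delta^2$.

Reveal the variable $\xi$ of every curve. Given $\xi$ and the times $\mathbf t$, the observations of a curve, after subtracting $c_0\xi$, are normal with mean $c_0\xi\psi_\omega(\mathbf t)$. Their covariance matrix $\Sigma$ is almost surely invertible and does not depend on $\omega$. We claim that there are weights $w_p=w_p(\xi,\mathbf t)$ such that
\begin{equation}\label{info}
c_0^2\xi^2\,\psi_x(\mathbf t)^{\top}\Sigma^{-1}\psi_x(\mathbf t)\le\sum_pw_px_p^2\quad\text{for all }x,\qquad \E w_p\lesssim\frac{\delta^2}{M\nu_L}.
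\end{equation}
In model (N), take $w_p=2c_0^2\xi^2\delta^2\,\#\{a:t_a\in I_p\}$.

In model (E), the left side of (\ref{info}) is at most $C\xi^2\|g\|^2_{H^{s+1/2}}$ for any $g$ that agrees with $\psi_x$ at the observation times. Let $\varrho_a$ be the circular distance from $t_a$ to the nearest other time of the same curve. Call a cell crowded if it contains a time with $\varrho_a\le1/M$. Any other cell contains at most one time. Let $e^*$ be smooth, supported in $(-1/2,1/2)$, with $e^*(0)=1$. On the circle, put
$$
g=\delta\sum_{I_p\text{ crowded}}x_pe_p+\sum_{t_a\text{ in no crowded cell}}\psi_x(t_a)\,e^*\Big(\frac{\cdot-t_a}{\varrho_a}\Big).
$$
This function agrees with $\psi_x$ at all the times. Within each of the two sums, the supports are disjoint.

Consider disjointly supported translated dilates $f_a$ of a fixed smooth bump, with widths $y_a\le1$. For $\lambda=0$ and $\lambda=2$, direct computation gives
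$$\Big\|\sum c_af_a\Big\|_{H^\lambda}^2\lesssim\sum c_a^2y_a^{1-2\lambda}.$$
In Fourier coordinates these are bounds for one linear map between weighted $\ell^2$ spaces. Such bounds persist when the weights are interpolated geometrically (the Stein--Weiss theorem; Bergh and L\"ofstr\"om, 1976, Section 5.4). So the inequality holds for $\lambda=s+1/2$, and we may take
$$
w_p=C\xi^2\delta^2\sum_{t_a\in I_p}\max(\varrho_a,1/M)^{-2s}.
$$
By rotation invariance, $\varrho_a$ is independent of $t_a$. Also $\Prob(\varrho_a\le y)\le2my$. Hence
$$
\E w_p\lesssim\frac{\delta^2m}M\int_{1/M}^\infty y^{-2s-1}\min(1,2my)\,dy .
$$
The integral is $\lesssim m^{2s}$ if $s<1/2$, $\lesssim m(1+L)$ if $s=1/2$, and $\lesssim mM^{2s-1}$ if $s>1/2$. This proves (\ref{info}).

By (\ref{info}), $c_0\xi\Sigma^{-1/2}\psi_x(\mathbf t)=K(\sqrt{w_p}x_p)_p$ for a contraction $K$ that does not depend on $x$. The observations of the curve can thus be generated from independent variables $z_p\sim N(\sqrt{w_p}\omega_p,1)$: form $Kz$, add independent $N(0,I-KK^\top)$ noise and multiply by $\Sigma^{1/2}$. It suffices to bound the divergence for the $z_p$.

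Given all times and all $\xi$, these variables are independent across cells and populations under both hypotheses. For one cell and one perturbed population, Lemma A.1 applies to the $n$ curves, with $\bar w\lesssim\epsilon/(N\sqrt M)$. The total Kullback--Leibler divergence is at most
$$
kM\{\cosh(2n\bar w)-1\}\lesssim kMn^2\bar w^2\lesssim\epsilon^2 .
$$
With (\ref{balance}), this proves the lower bound.

\textsl{Gaussian processes.} The first construction is already Gaussian. In the second, $X_\omega$ is Gaussian for each fixed $\omega$. Draw one vector of signs $\omega$. Under the null give all populations the law of $X_\omega$. Under the alternative replace $\omega$ by $-\omega$ in the last population, so that $D^2\gtrsim\delta^2$ for fixed $k$. Apply Lemma A.1 to all $kn$ curves, changing the sign of the last sample's $z_p$ under the alternative. Both mixtures are within divergence $Ck\epsilon^2$ of the law with independent signs for each curve, provided $\epsilon\le k^{-1/2}$. The triangle inequality for total variation completes the proof. \fin

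\head{Proof of Corollary 4.1.} Compare the two terms in (\ref{rate}). \fin

\head{Proof of Theorem 4.2.} We first define two statistics for an arbitrary level $J$, assuming only $X_i\in\X_0$. Put $P=P_J$.

Let $T^\circ$ be the statistic $T_{j\ell}$ with $W_j$, $W_\ell$ and $\Pi_{j\ell}$ all replaced by $P$. Put $D_P^2=k^{-1}\sum_i\|P\Delta_iP\|_\F^2$. The proof of Lemma 3.2 applies with $h_j,h_\ell$ replaced by $1$ and $\zeta=(X^2+\sigma^2)/m_0$. As in (\ref{dev}),
\begin{equation}\label{Tcirc}
\E|T^\circ-D_P^2|\lesssim a_J^2+D_Pa_J,\qquad a_J=\frac{1+2^{J/2}/m}{\sqrt n}.
\end{equation}

Next, for each curve let $\wh x'$ and $\wh x''$ be the two estimators of $PX$. Let $U_i$ be the average over sample $i$ of
$$m^{-1}\sum_aY_a^2-\langle\wh x',\wh x''\rangle.$$
Given $X$, this quantity has mean $\sigma^2+R(X)$, where $R(X)=\|P^\perp X\|^2$. The conditional variance of its first term has expectation $\lesssim1/m$. That of its second term is at most $2\int(PX)^2\zeta+\|PM_\zeta P\|_\F^2$, which has expectation $\lesssim1/m+2^J/m^2$. If $\bar R_i$ is the sample average of $R(X_{i,v})$, it follows that
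\begin{equation}\label{U}
|U_i-\sigma^2-\bar R_i|_2\lesssim\frac1{\sqrt{nm}}+\frac{2^{J/2}}{m\sqrt n}.
\end{equation}
By (\ref{approx}), $\E R(X_i)\lesssim h_J$ when $X_i\in\X_s$.

\textsl{Upper bound.} Let $J\ge0$ be the largest integer with $h_J\ge a_J$. Then $h_J^2\asymp a_J^2$ has the order stated in the theorem.

Let $\Delta=\Gamma_i-\Gamma_{i'}$. In a common eigenbasis we see that $\Delta^2\le\|\Delta\|_\F(\Gamma_i+\Gamma_{i'})$. Therefore
$$
\|\Delta\|_\F^2\le\|P\Delta P\|_\F^2+2\,\tr(P^\perp\Delta^2P^\perp)\le\|P\Delta P\|_\F^2+2\|\Delta\|_\F\{\E R(X_i)+\E R(X_{i'})\}.
$$
It follows that
\begin{equation}\label{cpc}
D^2\lesssim D_P^2+\max_i\{\E R(X_i)\}^2 .
\end{equation}

Reject if $T^\circ>Ch_J^2$ or $\max_i(U_i-U_1)>Ch_J$. Since $\E R(X_i)^2\le1$, (\ref{U}) shows that $U_i$ has mean $\sigma^2+\E R(X_i)$ and standard deviation $\lesssim h_J$. With (\ref{Tcirc}), this gives level $\alpha$ for large $C$. If $D^2/h_J^2$ is large enough, then by (\ref{cpc}) either $D_P^2/h_J^2$ or some $\E R(X_i)/h_J$ is large, while $\E R(X_1)\lesssim h_J$. In either case the test rejects with probability at least $1-\alpha$. The smoothness of $X_2,\dots,X_k$ was not used under the alternative.

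\textsl{Lower bound.} The alternatives used for the order $1/N$ commute, so it remains to obtain the order $2^J/(nm^2)$. Use (\ref{psi}) with $M=2^{J+1}$ and $\delta^2=\epsilon2^{J/2}/(m\sqrt n)$. For small $\epsilon$ we have $\delta\le M^{-s}$.

Under the null each curve is $c_0\psi_\omega$, with its own vector of signs. Under the alternative the last population has the law of $c_0\xi\psi_\omega$, where $\omega$ is drawn once and each curve has its own hidden sign $\xi$. The null covariance is a multiple of the projection on the span of the $e_p$. It therefore commutes with $c_0^2\psi_\omega\otimes\psi_\omega$. Their squared distance is $c_0^4\delta^4\|e\|^4(1-1/M)\asymp\delta^4$.

As before, replace the observations of a curve by variables $z_p$, now with $w_p=2c_0^2\delta^2N_p$, where $N_p$ counts its times in $I_p$. In the notation of Lemma A.1, the likelihood ratio of one curve, given $\omega$, is $\sum_{|S|\text{ even}}\prod_{p\in S}\omega_pu_p$. Hence the divergence of the mixture satisfies
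$$
1+\chi^2=\E_\omega\Big(\sum_{|S|\text{ even}}c_S\prod_{p\in S}\omega_p\Big)^n,\qquad c_S=\E\prod_{p\in S}\tau_p .
$$
The multinomial counts satisfy $\E\prod_{p\in S}N_p\le(m/M)^{|S|}$. So (\ref{tau}) gives $0\le c_S\le\bar\tau^{|S|}$, with $\bar\tau=4c_0^2\delta^2m/M\le1$.

The last expectation is a polynomial in the $c_S$ with nonnegative coefficients, so we may replace $c_S$ by $\bar\tau^{|S|}$. The sum then becomes
$$\tfrac12\prod_p(1+\bar\tau\omega_p)+\tfrac12\prod_p(1-\bar\tau\omega_p),$$
which lies between $0$ and $\cosh(\bar\tau\sum_p\omega_p)$. Thus
$$
1+\chi^2\le\E\exp\Big\{\frac{n\bar\tau^2}2\Big(\sum_p\omega_p\Big)^2\Big\}\le(1-nM\bar\tau^2)^{-1/2}.
$$
Since $nM\bar\tau^2\lesssim\epsilon^2$, the proof is complete. \fin

\head{Proof of Theorem 4.3.} Let $r^*$ be the stated rate. Now take the largest $J\ge0$ with $h_J\ge2^{J/2}/(m\sqrt n)$, so that $h_J\asymp(nm^2)^{-2s/(4s+1)}$.

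\textsl{Upper bound.} For $X\in\X_0$ we have $\Gamma P^\perp=\E\{(X-\mu)\otimes P^\perp X\}$. Split the expectation according to whether $R(X)\le1$, and apply the Cauchy--Schwarz inequality to each part:
$$
\|\Gamma P^\perp\|_\F\le\{\E\|X-\mu\|^2\;\E\min(R(X),1)\}^{1/2}+\{\E(\|X-\mu\|^2\|X\|^2)\;\Prob(R(X)>1)\}^{1/2}.
$$
With $p_i=\E\min(R(X_i),1)$, this gives $D^2\lesssim D_P^2+\max_ip_i$.

Reject if $T^\circ>Cr^*$ or $\max_i(U_i-U_1)>Cr^*$. The quantities $a_J^2$, $h_J$ and the right side of (\ref{U}) are all $\lesssim r^*$. So the level is at most $\alpha$ for large $C$.

If $D^2/r^*$ is large, then either $D_P^2/r^*$ or some $p_i/r^*$ is large. The first case is covered by (\ref{Tcirc}). In the second, Chebyshev's inequality applied to $\min(R,1)$ gives $\Prob(\bar R_i<p_i/2)\le4/(np_i)$, which is small because $r^*\ge1/n$. Since $\E\bar R_1\lesssim r^*$, (\ref{U}) gives the required power.

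\textsl{Lower bound.} The order $1/n$ has been proved. For the other two, give the last population the law of $c_0\xi(1+\delta f\pi)$. Here $\xi$ is a sign drawn for each curve, and $f$ is a fixed function with $|f|\le1$ and $\|f\|\asymp1$. The function $\pi$ is drawn once and takes independent signs on $M'$ equal intervals. This process is in $\X_0$. The other populations keep the null law.

Let $M'\to\infty$. With probability tending to one, no two times share an interval. So the mixture converges in total variation to the law in which every observation has its own sign in place of $\pi$. Also $\int f\pi\to0$ in probability. Both null covariances below map the constant $1$ to $c_0^2\cdot1$. Applying the difference of the covariances to $1$ shows that $D^2\gtrsim\delta^2$ with prior probability tending to one, and we condition on this event. It remains to compare the limiting law with the null, revealing all $\xi$.

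First take the null $X=c_0\xi$, with $f=1$ and $\delta^2=\epsilon/\sqrt{nm}$. Each of the $nm$ observations contributes $\chi^2$ divergence $\cosh(2c_0^2\delta^2)-1$. The total Kullback--Leibler divergence is $\lesssim\epsilon^2$.

Next use (\ref{psi}) with $M=2^J$ and $\delta^2=\epsilon\sqrt M/(m\sqrt n)\asymp\epsilon h_J$. Take the null $X=c_0\xi(1+\psi_\omega)$, with independent signs for each curve, and $f=\sum_pe_p$. Within one curve and one cell, the observations share a sign under the null and have independent signs under the limiting alternative. Lemma A.1 applies to the $m$ times, with $w_a=2c_0^2\delta^2e_p(t_a)^2$ and $\bar w\lesssim\delta^2/M$. The total divergence is at most
$$nM\{\cosh(2m\bar w)-1\}\lesssim nm^2\delta^4/M=\epsilon^2.$$ \fin

\head{Proof of Theorem 5.1.} Under equality in law, the permutations of Step 2 form a group that preserves the law of the data. This gives the level.

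For the power, condition on the pilot sample and fix a block $(j,\ell)$. Put $A_i=\Pi_{j\ell}(\wh\Gamma'_{i,j\ell}-\wh\Gamma'_{\cdot,j\ell})$. Let $Z^{i,v}$ be the value of $\Pi_{j\ell}(Z_{j\ell}-W_j\bar\Gamma W_\ell)$ on the $v$th pair of the third part of sample $i$. Since $\sum_iA_i=0$,
$$
T^\pi_{j\ell}=\frac1{kn_0}\sum_v\sum_i\langle A_i,Z^{\pi_v(i),v}\rangle_\F .
$$
Given the data, the inner sums are independent and centred. By the variance formula for a linear permutation statistic, the $v$th has variance at most $(k-1)^{-1}\sum_{i,i'}\langle A_i,Z^{i',v}\rangle_\F^2$.

For independent random elements, the expected squared inner product is at most the product of the Hilbert--Schmidt norms of their second moment operators. Hence, given the pilot sample,
$$
\E(T^\pi_{j\ell})^2\lesssim\frac1{kn}\Big(D_{j\ell}^2+\frac{V_{j\ell}}n\Big)\big(D_{j\ell}^2+V_{j\ell}\big).
$$
Adding square roots over the blocks and using (\ref{two}), we get
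$$\E|T^\pi|\lesssim D^2/\sqrt{kn}+D\sqrt r+r.$$
The permutation quantile is at most $\E(|T^\pi|\mid\text{data})/\alpha$. With probability at least $1-\alpha/2$, it is therefore at most $C(D^2/\sqrt{kn}+D\sqrt r+r)$. By Theorem 3.1, $T\ge C^{-1}D^2-Cr$ with probability at least $1-\alpha/2$. The second bound exceeds the first when $kn$ and $D^2/r$ are large enough. \fin

\section*{References}
\small
\begin{description}
\item Benko, M., H\"ardle, W. and Kneip, A. (2009). Common functional principal components. \textsl{Ann. Statist.}, 37, 1--34.
\item Bergh, J. and L\"ofstr\"om, J. (1976). \textsl{Interpolation Spaces: An Introduction}. Springer.
\item Boente, G., Rodriguez, D. and Sued, M. (2014). Testing equality between several populations covariance operators. arXiv:1404.7080.
\item Cai, L., Li, W. and Hu, Q. (2026). Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.
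\item Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.
\item Carpentier, A., Eisert, J., Gross, D. and Nickl, R. (2019). Uncertainty quantification for matrix compressed sensing and quantum tomography problems. In \textsl{High Dimensional Probability VIII}. Birkh\"auser.
\item Fremdt, S., Steinebach, J. G., Horv\'ath, L. and Kokoszka, P. (2013). Testing the equality of covariance operators in functional samples. \textsl{Scand. J. Statist.}, 40, 138--152.
\item Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. \textsl{Ann. Statist.}, 34, 1493--1517.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \textsl{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. \textsl{Ann. Statist.}, 50, 225--251.
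\item Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \textsl{Bernoulli}, 30, 683--711.
\item Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. \textsl{Ann. Statist.}, 40, 908--940.
\item Panaretos, V. M., Kraus, D. and Maddocks, J. H. (2010). Second-order comparison of Gaussian random functions and the geometry of DNA minicircles. \textsl{J. Amer. Statist. Assoc.}, 105, 670--682.
\item Paparoditis, E. and Sapatinas, T. (2016). Bootstrap-based testing of equality of mean functions or equality of covariance operators for functional data. \textsl{Biometrika}, 103, 727--733.
\item Pigoli, D., Aston, J. A. D., Dryden, I. L. and Secchi, P. (2014). Distances and inference for covariance operators. \textsl{Biometrika}, 101, 409--422.
\item Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \textsl{Ann. Statist.}, 48, 3589--3618.
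\item Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \textsl{J. Amer. Statist. Assoc.}, 100, 577--590.
\item Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. \textsl{Ann. Statist.}, 44, 2281--2321.
\item Zhou, Y., Yang, J. and Yao, F. (2025). Covariance test for discretely observed functional data: when and how it works? arXiv preprint.
\end{description}

\end{document}
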